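\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dc}{\overline{\mathbb{D}}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Wp}{\mathcal{W}_+}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{An elementary approach to scalar analytic interpolation with degree
constraint and the Covariance Extension Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorems of Cui and Lindquist
on real scalar analytic interpolation with degree and derivative constraints.
For normalized data with positive definite Pick matrix, and spectral zeros
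prescribed in the open unit disc, there is exactly one interpolant. It is
obtained from the unique positive semidefinite solution of the Covariance
Extension Equation whose first diagonal entry is less than one. This solution
depends smoothly on the data, and its rank is the degree of the interpolant.
The proof treats both problems as one square system of polynomial equations. It
needs no moment theory, optimization, global inverse function theorem, spectral
factorization or positive real lemma.
\end{abstract}

\section{Introduction}

Let $z_0=0,z_1,\dots,z_m$ be distinct points of the open unit disc $\D$, with
multiplicities $n_0,\dots,n_m$, and let $n:=n_0+\dots+n_m-1\geq1$. Analytic
interpolation with degree constraint asks for a real rational function $\varphi$
of degree at most $n$, analytic and of positive real part on the closed disc
$\Dc$, such that
\begin{equation}\label{interpolation}
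\frac{\varphi^{(k)}(z_j)}{k!}=w_{jk},\qquad j=0,\dots,m,\quad k=0,\dots,n_j-1 .
\end{equation}
In systems language, $f(z):=\varphi(z^{-1})$ is to be strictly positive real. As
in \cite{CL}, we assume throughout that $w_{00}=\frac12$ and that the problem is
self-conjugate: each $\bar z_j$ is also an interpolation point, with
multiplicity $n_j$ and values $\bar w_{jk}$.

The case $m=0$ is rational covariance extension, and the case of simple points
is Nevanlinna--Pick interpolation with degree constraint. Georgiou
\cite{G87,G87b} used degree theory to show that the zeros of
$f(z)+f(z^{-1})$, the \emph{spectral zeros}, can be prescribed. Uniqueness and
smooth dependence were proved by Byrnes, Lindquist, Gusev and Matveev
\cite{BLGM}. A streamlined proof giving continuous dependence is in \cite{BLL},
and extensions to other interpolation points are in \cite{G99,BL00}. Later
proofs use convex optimization \cite{BGuL,BGL}, or apply Hadamard's global
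inverse function theorem to a moment map \cite{KLR}.

Byrnes and Lindquist \cite{BL97} expressed the solution for $m=0$ through a
Riccati-type equation, the Covariance Extension Equation (CEE), which was
studied further in \cite{BFL,L17}. Cui and Lindquist \cite{CL,CL2} extended this
description to the general problem \eqref{interpolation}. Their proof combines
the moment theorem of \cite{KLR}, the foliation theorem of \cite{BL00} and
stochastic realization theory.

Here we prove both main theorems of \cite{CL} from linear algebra, the maximum
principle and the implicit function theorem. Two observations account for the
savings. First, CEE is the polynomial identity that prescribes the spectral
zeros, written in another basis. Stability and the rank formula come from a
second change of basis. Second, this identity can be solved by continuation in
the coefficients of the denominator. The identity itself keeps the poles off the
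unit circle, and no spectral density has to be factored afterwards.

Section~\ref{sec:CEE} contains the first observation.
Section~\ref{sec:general} brings in the interpolation data and proves uniqueness
and nondegeneracy by one computation. The two theorems follow in
Section~\ref{sec:main}. Section~\ref{sec:compare} compares the proof with earlier
ones and identifies the ideas taken from them.

\section{The Covariance Extension Equation}\label{sec:CEE}

A prime denotes transposition, a superscript $*$ the conjugate transpose, and
$\T$ the unit circle. With $x\in\R^n$ we associate
\[
x(z):=z^n+x_1z^{n-1}+\dots+x_n,\qquad x_*(z):=z^nx(z^{-1}),\qquad
\hat x:=\begin{bmatrix}1\\x\end{bmatrix}.
\]
Let $\Sn$ be the set of $x$ such that $x(z)$ is a Schur polynomial, that is, has
all its roots in $\D$. Equivalently, $x_*$ has no zero in $\Dc$. The set $\Sn$
is open and bounded. Let $h:=(1,0,\dots,0)'\in\R^n$, and let $J$ be the
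$n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. The
companion matrix $J-xh'$ has characteristic polynomial $x(z)$.

Fix $\sigma\in\Sn$ and put $\Gamma:=J-\sigma h'$. Prescribing the roots of
$\sigma(z)$ as the spectral zeros of $f(z)=\frac12b(z)/a(z)$ means requiring that
\begin{equation}\label{ab}
a(z)b(z^{-1})+b(z)a(z^{-1})=2r\,\sigma(z)\sigma(z^{-1})
\end{equation}
for some $r>0$, denoted $\rho^2$ in \cite{CL}. On $\T$ this reads
$\re(a_*\overline{b_*})=r|\sigma_*|^2$.

\begin{proposition}\label{prop:CEE}
Let $\sigma\in\Sn$, $a,b\in\R^n$ and $r>0$, and put $v:=\frac12(a+b)$ and
$g:=\frac12(b-a)$. Then \eqref{ab} holds if and only if there is a real
symmetric matrix $P$ with
\begin{equation}\label{P}
P=\Gamma(P-Phh'P)\Gamma'+gg',\qquad v=\sigma+\Gamma Ph,\qquad r=1-h'Ph .
\end{equation}
This $P$ is unique, and its entries are polynomials in $(a,b,r,\sigma)$.
Furthermore, $P\geq0$ if and only if $a\in\Sn$, and in that case
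$\rank P=\deg\bigl(b(z)/a(z)\bigr)$.
\end{proposition}

\begin{proof}
Put $M:=\frac12(\hat a\hat b'+\hat b\hat a')-r\hat\sigma\hat\sigma'$. Comparing
coefficients shows that \eqref{ab} holds exactly when every diagonal of $M$ sums
to zero. By telescoping, this is equivalent to the existence of an $n\times n$
matrix $P$ with
\begin{equation}\label{M}
M=\begin{bmatrix}P&0\\0&0\end{bmatrix}-\begin{bmatrix}0&0\\0&P\end{bmatrix}
=\begin{bmatrix}h'\\J\end{bmatrix}P\begin{bmatrix}h'\\J\end{bmatrix}'
-\begin{bmatrix}0\\I_n\end{bmatrix}P\begin{bmatrix}0\\I_n\end{bmatrix}' .
\end{equation}
Necessarily $P_{ij}=M_{ij}+M_{i-1,j-1}+\cdots$, so $P$ is unique, symmetric and
polynomial in $(a,b,r,\sigma)$.

For $x\in\R^n$, the invertible matrix
$R_x:=\left[\begin{smallmatrix}1&0\\-x&I_n\end{smallmatrix}\right]$ satisfies
\[
R_x\hat y=\begin{bmatrix}1\\y-x\end{bmatrix},\qquad
R_x\begin{bmatrix}h'\\J\end{bmatrix}=\begin{bmatrix}h'\\J-xh'\end{bmatrix},\qquad
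R_x\begin{bmatrix}0\\I_n\end{bmatrix}=\begin{bmatrix}0\\I_n\end{bmatrix}.
\]
Multiply \eqref{M} by $R_x$ on the left and by $R_x'$ on the right. For
$x=\sigma$ we obtain the equivalent equation
\[
\begin{bmatrix}1-r&(v-\sigma)'\\ v-\sigma&(v-\sigma)(v-\sigma)'-gg'\end{bmatrix}
=\begin{bmatrix}h'Ph&h'P\Gamma'\\ \Gamma Ph&\Gamma P\Gamma'-P\end{bmatrix},
\]
which is \eqref{P}. For $x=a$ the lower right block is
\begin{equation}\label{lyap}
P=FPF'+r(\sigma-a)(\sigma-a)',\qquad F:=J-ah' .
\end{equation}

Suppose that $P\geq0$ and $a\notin\Sn$. Then $y^*F=\lambda y^*$ for some
$y\neq0$ and $|\lambda|\geq1$, and \eqref{lyap} gives
$r|y^*(\sigma-a)|^2=(1-|\lambda|^2)y^*Py\leq0$. Since $\Gamma=F-(\sigma-a)h'$, it
follows that $y^*\Gamma=\lambda y^*$, contradicting $\sigma\in\Sn$.

Conversely, let $a\in\Sn$. Then
$P=r\sum_{k\geq0}F^k(\sigma-a)(\sigma-a)'(F')^k\geq0$, and the range of $P$ is
spanned by the vectors $F^k(\sigma-a)$. Identify $y\in\R^n$ with
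$y_1z^{n-1}+\dots+y_n$ in the ring $\R[z]/(a(z))$. Then $F$ is multiplication by
$z$, and the range of $P$ is the ideal generated by $\sigma(z)$. Multiplying
\eqref{ab} by $z^n$ gives
\[
b(z)a_*(z)\equiv2r\,\sigma(z)\sigma_*(z)\pmod{a(z)} .
\]
Here $a_*$ and $\sigma_*$ are units, because they have no zeros in $\D$. Hence
$b(z)$ generates the same ideal, and its dimension is
$n-\deg\gcd(a(z),b(z))=\deg\bigl(b(z)/a(z)\bigr)$.
\end{proof}

\section{The general interpolation problem}\label{sec:general}

We use the matrices of \cite{CL}. Let $Z:=\diag(Z_0,\dots,Z_m)$ and
$W:=\diag(W_0,\dots,W_m)$, with $n_j\times n_j$ blocks
\[
Z_j=\begin{bmatrix}z_j&&&\\1&z_j&&\\&\ddots&\ddots&\\&&1&z_j\end{bmatrix},\qquad
W_j=\begin{bmatrix}w_{j0}&&&\\w_{j1}&w_{j0}&&\\\vdots&\ddots&\ddots&\\
w_{j,n_j-1}&\cdots&w_{j1}&w_{j0}\end{bmatrix}.
\]
Let $e\in\R^{n+1}$ have a one in the first position of each block and zeros
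elsewhere, and set
\[
V:=[e,Ze,\dots,Z^ne],\qquad E:=\sum_{k\geq0}Z^kee^*(Z^*)^k,\qquad
\Sigma:=WE+EW^* .
\]
Thus $E=ZEZ^*+ee^*$, and $\Sigma$ is the generalized Pick matrix.

For $\psi$ analytic on $\Dc$, the vector $\psi(Z)e$ lists the numbers
$\psi^{(k)}(z_j)/k!$, $k<n_j$, which we call the \emph{data} of $\psi$. They
equal $w:=(w_{jk})$ if and only if $\psi(Z)=W$. The matrix $V$ sends the
coefficients of a polynomial of degree at most $n$ to its data. By uniqueness of
Hermite interpolation, $V$ is invertible and matches real polynomials with
self-conjugate data. So the self-conjugate $w$ with $w_{00}=\frac12$ form a real
affine space of dimension $n$. Those with $\Sigma>0$ form an open convex subset
$\Wp$.

The Pick matrix enters through the following known formula (see \cite{G01}). Put
$\tau(z):=\prod_j(z-z_j)^{n_j}$ and $d\mu:=|\tau(e^{i\theta})|^{-2}d\theta/2\pi$.

\begin{proposition}\label{prop:Pick}
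There is a linear bijection $p\mapsto\xi_p$ from the complex polynomials of
degree at most $n$ to the row vectors of length $n+1$ such that, for every $\psi$
analytic on $\Dc$,
\begin{equation}\label{Pick}
\int_\T 2\re\psi\;|p|^2\,d\mu=\xi_p\bigl(\psi(Z)E+E\psi(Z)^*\bigr)\xi_p^* .
\end{equation}
\end{proposition}

\begin{proof}
The entries of $G(z):=(zI-Z)^{-1}e$ are $(z-z_j)^{-k}$, $1\leq k\leq n_j$.
Define $\xi_p$ by the partial fraction expansion $p/\tau=\xi_pG$. On $\T$ we have
$G=\sum_{k\geq0}z^{-k-1}Z^ke$. With $\psi=\sum_{l\geq0}c_lz^l$, termwise
integration gives
\[
\int_{-\pi}^{\pi}\psi\,GG^*\,\frac{d\theta}{2\pi}
=\sum_{k,l\geq0}c_lZ^{l+k}ee^*(Z^*)^k=\psi(Z)E .
\]
Add the adjoint, and multiply by $\xi_p$ and $\xi_p^*$.
\end{proof}

Next we eliminate $b$. The matrix $T:=V^{-1}WV$ represents multiplication, modulo
$\tau$, by a real polynomial with data $w$. It is therefore real, and since
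$\tau(0)=0$ its first row is $(\frac12,0,\dots,0)$. Hence
\begin{equation}\label{a2b}
\hat b=2T\hat a
\end{equation}
defines a vector $b\in\R^n$ for each $a\in\R^n$. As $W$ commutes with $Z$,
\eqref{a2b} says that $b_*(Z)e=2a_*(Z)We$. If $a\in\Sn$, then $a_*(Z)$ is
invertible, so \eqref{a2b} is precisely the interpolation condition
\eqref{interpolation} for
\begin{equation}\label{phi}
\varphi:=\frac{b_*}{2a_*}.
\end{equation}

With $b$ given by \eqref{a2b}, the identity \eqref{ab} becomes
\begin{equation}\label{H}
H(a,r;\sigma,w):=\re(a_*\overline{b_*})-r|\sigma_*|^2=0\quad\text{on }\T .
\end{equation}
The map $H$ is polynomial in all its arguments and takes values in the real span
$\mathcal{C}_n$ of $1,\cos\theta,\dots,\cos n\theta$. So \eqref{H} consists of
$n+1$ equations in the $n+1$ unknowns $(a,r)$. We call a solution \emph{stable}
if $a\in\Sn$ and $r>0$.

\begin{proposition}\label{prop:unique}
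For $(\sigma,w)\in\Sn\times\Wp$, the system \eqref{H} has at most one stable
solution. At a stable solution the Jacobian $\partial H/\partial(a,r)$ is
nonsingular.
\end{proposition}

\begin{proof}
For every $(a,r)\in\Sn\times(0,\infty)$, the function $\varphi$ defined by
\eqref{a2b} and \eqref{phi} satisfies $\varphi(Z)=W$, and on $\T$
\[
2\re\varphi=\frac{|\sigma_*|^2}{Q}+\frac{H}{|a_*|^2},
\qquad\text{where } Q:=\frac{|a_*|^2}{r}\in\mathcal{C}_n .
\]
Let $\delta$ denote either the difference between two stable solutions, or the
derivative at a stable solution along a vector in the kernel of the Jacobian. We
must show that $\delta a=0$ and $\delta r=0$.

In both cases $\delta(H/|a_*|^2)=0$, the function $\delta\varphi$ is analytic on
$\Dc$, and
\[
(\delta\varphi)(Z)=0,\qquad 2\re\delta\varphi=-\omega\,\delta Q\quad\text{on }\T .
\]
The weight $\omega$ is $|\sigma_*|^2/(Q_1Q_2)$ for the difference and
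$|\sigma_*|^2/Q^2$ for the derivative, so it is positive. By \eqref{Pick},
$\re\delta\varphi$ is orthogonal in $L^2(\mu)$ to the functions $|1+z^k|^2$,
$0\leq k\leq n$. These span $\mathcal{C}_n$, which contains $\delta Q$. Therefore
\begin{equation}\label{square}
\int_\T\omega\,(\delta Q)^2\,d\mu=0,
\end{equation}
and $\delta Q=0$. Now $\ell:=2\log a_*-\log r$, with $\log a_*(0)=0$, is analytic
on $\Dc$ and has real part $\log Q$ on $\T$. Thus $\re\delta\ell=0$ on $\T$, and
$\delta\ell$ is an imaginary constant. Since $\ell(0)=-\log r$ is real,
$\delta\ell=0$. Evaluating at the origin gives $\delta r=0$, and then
$\delta a=0$.
\end{proof}

It remains to write \eqref{a2b} in the variables $v,g$ of
Proposition~\ref{prop:CEE}. Let $w\in\Wp$. If $y^*W=-\frac12y^*$, then
$y^*\Sigma y=-y^*Ey\leq0$, so $y=0$. Hence $T+\frac12I$ is invertible, and we may
define, as in \cite{CL},
\[
\begin{bmatrix}u&U\end{bmatrix}
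:=\begin{bmatrix}0&I_n\end{bmatrix}(T+\tfrac12I)^{-1}(T-\tfrac12I),
\qquad u\in\R^n,\quad U\in\R^{n\times n}.
\]
Equation \eqref{a2b} can be rearranged as
$(T+\frac12I)(\hat b-\hat a)=(T-\frac12I)(\hat b+\hat a)$. The first row of
$(T+\frac12I)^{-1}(T-\frac12I)$ is zero, so for all $a,b\in\R^n$
\begin{equation}\label{g}
\hat b=2T\hat a\quad\Longleftrightarrow\quad g=u+Uv .
\end{equation}
Substitution in \eqref{P} produces the Covariance Extension Equation
\begin{equation}\label{CEE}
P=\Gamma(P-Phh'P)\Gamma'+(u+U\sigma+U\Gamma Ph)(u+U\sigma+U\Gamma Ph)'
\end{equation}
together with
\begin{equation}\label{P2ab}
a=(I-U)(\Gamma Ph+\sigma)-u,\qquad b=(I+U)(\Gamma Ph+\sigma)+u,\qquad r=1-h'Ph .
\end{equation}
By \eqref{g}, the pair \eqref{CEE}, \eqref{P2ab} is equivalent to the pair
\eqref{P}, \eqref{a2b}.

\section{Main theorems}\label{sec:main}

Let $\mathcal{P}_n(\sigma)$ be the set of $(a,b)\in\Sn\times\Sn$ such that
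$b(z)/a(z)$ is positive real and \eqref{ab} holds for some $r>0$. The number $r$
is then determined by $(a,b)$. Two of these requirements are automatic. Indeed,
if $a\in\Sn$ and \eqref{ab} holds with $r>0$, then $\re(b_*/a_*)>0$ on $\T$, and
hence on $\Dc$. So $b\in\Sn$, and $b(z)/a(z)$ is strictly positive real. It
follows that the stable solutions of \eqref{H} correspond exactly to the points
of $\mathcal{P}_n(\sigma)$ for which \eqref{phi} has data $w$.

The next two theorems are Theorems 1 and 2 of \cite{CL}. We also prove that
$\mathcal{P}_n(\sigma)$ is a manifold, which is quoted there from \cite{BL00}.

\begin{theorem}\label{thm1}
Let $\sigma\in\Sn$. For every $w\in\Wp$, exactly one
$(a,b)\in\mathcal{P}_n(\sigma)$ makes \eqref{phi} satisfy \eqref{interpolation}.
The set $\mathcal{P}_n(\sigma)$ is a smooth $n$-dimensional submanifold of
$\R^{2n}$, and $(a,b)\mapsto w$ is a diffeomorphism of $\mathcal{P}_n(\sigma)$
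onto $\Wp$.
\end{theorem}

\begin{proof}
If $(a,b)\in\mathcal{P}_n(\sigma)$, then $\re\varphi>0$ on $\T$, so the data of
$\varphi$ lie in $\Wp$ by \eqref{Pick}. Let $\Omega\subset\Wp$ be the set of data
obtained in this way, that is, the set of $w$ for which \eqref{H} has a stable
solution. It is nonempty, because $(\sigma,\sigma)\in\mathcal{P}_n(\sigma)$. It
is open, by Proposition~\ref{prop:unique} and the implicit function theorem.

To see that $\Omega$ is closed in $\Wp$, take $\psi=\varphi$ and $p=a_*$ in
\eqref{Pick}. This shows that every stable solution satisfies
\begin{equation}\label{r}
r\int_\T|\sigma_*|^2\,d\mu=\xi_{a_*}\Sigma\,\xi_{a_*}^* .
\end{equation}
Let $w^\nu\to w\in\Wp$, with stable solutions $(a^\nu,r^\nu)$. Since $\Sn$ is
bounded, we may assume that $a^\nu\to a$, and the roots of $a(z)$ then lie in
$\Dc$. By \eqref{r}, $r^\nu$ tends to a limit $r$, which is positive because
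$\Sigma>0$ and $a_*\neq0$. Passing to the limit in \eqref{H} gives
\[
\re(a_*\overline{b_*})=r|\sigma_*|^2>0\quad\text{on }\T .
\]
So $a(z)$ has no root on $\T$, and $(a,r)$ is a stable solution for $w$. As $\Wp$
is convex, we conclude that $\Omega=\Wp$.

By Proposition~\ref{prop:unique} the stable solution is unique. It therefore
agrees locally with the one supplied by the implicit function theorem, and
$(a,b,r)$ is a smooth function of $w$. The map $w\mapsto(a,b)$ has image
$\mathcal{P}_n(\sigma)$. Taking the data of \eqref{phi} is a left inverse, smooth
on the open set $\Sn\times\R^n$. Hence $w\mapsto(a,b)$ is a smooth embedding,
which proves the remaining assertions.
\end{proof}

Let $\Pi$ be the set of real symmetric $n\times n$ matrices $P\geq0$ with
$h'Ph<1$. For fixed $\sigma\in\Sn$, put
\[
\mathcal{Z}:=\{(w,P)\in\Wp\times\Pi\mid P\text{ satisfies \eqref{CEE}}\}.
\]

\begin{theorem}\label{thm2}
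For every $(\sigma,w)\in\Sn\times\Wp$, equation \eqref{CEE} has exactly one
solution $P$ in $\Pi$. The pair $(a,b)$ of Theorem~\ref{thm1} is recovered from
it by \eqref{P2ab}, and
\[
\rank P=\deg\varphi=\deg f .
\]
The set $\mathcal{Z}$ is a smooth semialgebraic manifold of dimension $n$, and
the projection $(w,P)\mapsto w$ is a diffeomorphism of $\mathcal{Z}$ onto $\Wp$.
\end{theorem}

\begin{proof}
The triple $(a,b,r)$ of Theorem~\ref{thm1} satisfies \eqref{ab} and \eqref{a2b},
with $a\in\Sn$ and $r>0$. Proposition~\ref{prop:CEE} gives a solution $P\in\Pi$
of \eqref{P}, of rank $\deg f=\deg\varphi$. By \eqref{g}, it satisfies
\eqref{CEE} and \eqref{P2ab}.

Conversely, let $P\in\Pi$ solve \eqref{CEE}, and define $(a,b,r)$ by
\eqref{P2ab}. Then $r>0$, and \eqref{P} and \eqref{a2b} hold. By
Proposition~\ref{prop:CEE}, \eqref{ab} holds and $a\in\Sn$. So $(a,r)$ is the
unique stable solution of \eqref{H}, and the same proposition shows that $P$ is
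determined by it.

Being polynomial in $(a,b,r)$, the matrix $P$ is a smooth function of $w$. Thus
$\mathcal{Z}$ is the graph of a smooth map on the $n$-dimensional open set $\Wp$,
and it projects diffeomorphically onto $\Wp$. It is semialgebraic because $\Wp$
and $\Pi$ are, and because $(u,U)$ is a rational function of $w$ without poles in
$\Wp$.
\end{proof}

Since $H$ is also polynomial in $\sigma$, the analytic implicit function theorem
shows that $a$, $b$, $r$ and $P$ are jointly real analytic on $\Sn\times\Wp$.

\section{Comparison with earlier proofs}\label{sec:compare}

The shortest earlier route to both theorems that we know is the one in
\cite{CL,CL2}, completed by the results cited there. Its steps are replaced as
follows.

\begin{enumerate}
\item There, the Herglotz representation turns \eqref{interpolation} into a
moment problem for a density with denominator $Q$, and the Pick criterion
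identifies the attainable moments. One returns to $(a,b)$ by smooth spectral
factorization of $Q$ and by solving \eqref{ab} for $b$. Here $a$ is the unknown
and $b$ is the explicit function \eqref{a2b}, so neither passage occurs.
Sufficiency of the Pick condition is a consequence of Theorem~\ref{thm1}.

\item The moment map is inverted in \cite[Theorem 3.4]{KLR} by Hadamard's
theorem, with properness resting on the divergence of $\int Q^{-1}$ at the
boundary of the positive cone. Here the local implicit function theorem
suffices, and a pole on $\T$ is excluded by evaluating \eqref{H} at that point.
The manifold structure of $\mathcal{P}_n(\sigma)$ comes from the same argument.

\item CEE is derived in \cite{CL,CL2,L17} from the minimal solution of an
algebraic Riccati equation, through the positive real lemma and the theory of
minimum-phase spectral factors. Here $P$ is the matrix of partial diagonal sums
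of $M$. Two congruences of \eqref{M} give CEE in both directions and lead to the
stability criterion and the rank formula.
\end{enumerate}

Several ingredients are not new. Deforming the data to a trivial problem goes
back to Georgiou \cite{G87,G87b}. Nonsingularity of the Jacobian corresponds to
the transversality theorems of \cite{BLGM,BL00}, and combining injectivity with
compactness is in the spirit of \cite{BLL}. Polynomial systems such as \eqref{H}
were solved by numerical continuation in \cite{BFN,BFL,CL}, relying on the known
parameterization theorems. The positivity used in \eqref{square} is that behind
the strict convexity in \cite{BGuL,BGL}, and \eqref{r} is the analogue of the
pairing in \cite[Lemma 3.3]{KLR}. Equation \eqref{M} is a displacement identity
in the sense of \cite{KKM}. Its lower right block appears in \cite{BL97,CL},
summation along diagonals is used in \cite{BFL,CL} to eliminate $P$, and
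\cite{CL2} reads the rank from \eqref{lyap}. The contribution of this paper is to
carry out the whole argument on \eqref{M} and \eqref{H}, which makes the theories
listed above unnecessary for these two theorems. We do not treat spectral zeros
on $\T$, for which see \cite{G99}, or the matrix-valued problem of \cite{CL2}.

\end{document}
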